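\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\CB}{\mathcal{C}_B}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\CVaR}{\mathrm{CVaR}_\beta}
\newcommand{\Ent}{\mathrm{Ent}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Bounded Noise Predictors in Diffusion-Based Portfolio Optimization:\\ Sharp Thresholds and Implicit Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diffusion model that Gao, He, He and Zha use for portfolio optimization predicts noise through a final normalization layer, so each of its outputs lies in some interval $[-B,B]$. We determine what this restriction costs. Consider the DDPM sampler with a fixed number $D$ of assets, noising horizon $T\to\infty$, steps at most $T^{-8}$, and $B^2$ asymptotically proportional to $T$. For every return distribution with finite variance, the smallest squared 2-Wasserstein error over all such bounded predictors is $(1+o(1))\,2De^{T-B^2}/(\sqrt{\pi}B^3)+o(1)$. For bounded returns we also describe the samples of the bounded predictor that minimizes the population training loss: asymptotically, they are true returns plus rare outliers with an explicit tail. In long-only portfolio problems solved under the generated distribution, the outliers act as a ridge penalty for mean-variance and as a pairwise entropy reward for mean-CVaR. The mean-variance portfolio is asymptotically optimal when $\lim B^2/T>1$ and tends to equal weights when $\lim B^2/T<1$. For mean-CVaR the threshold is $1/4$. The excess training loss vanishes exponentially on both sides of both thresholds.
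\end{abstract}

\section{Introduction}

A diffusion model trained on asset returns can generate scenarios for a portfolio optimizer. Gao, He, He and Zha \cite{Gao} develop this idea for returns conditioned on observable factors. They combine the denoising diffusion probabilistic model (DDPM) of \cite{Ho} with a Diffusion Transformer \cite{Peebles} that has one token per asset. They bound the suboptimality of the resulting mean-variance and mean-CVaR portfolios by the 2-Wasserstein distance $\W$ between the true and generated distributions, and they bound that distance in terms of the training loss.

The second bound contains an initialization term that decays exponentially in the noising horizon $T$, which favors a long horizon. It also assumes a bound on the third moment of the \emph{generated} returns. Lemma~4 of \cite{Gao} supplies such a bound, but with a constant that grows at least like $e^{3T/2}$. Is this growth an artifact of the proof? If it is real, does it affect the portfolio?

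Both questions are decided by the last layer of the network. That layer normalizes each token before projecting it to a scalar, so the predicted noise stays in an interval $[-B,B]$ however large the noisy return is. The DDPM recursion expands its state at each step and relies on the predicted noise to pull it back. A bounded prediction occasionally fails to do so, and the state then grows to a size of about $e^{T/2}$. We compute this effect exactly to leading order. Our contributions are the following.

\begin{itemize}
\item We prove a lower bound on the generated risk of every portfolio. It holds for every predictor bounded by $B$ and every variance schedule, whatever the training data (Theorem~\ref{thm:lower}). In particular, the factor $e^{3T/2}$ cannot be removed.

\item We show that the resulting $\W$ bound is attained, including its constant, in fixed dimension with fine steps and $B^2$ asymptotically proportional to $T$ (Theorem~\ref{thm:opt}). In this regime, for every target with finite variance, bounded predictors can achieve $\W\to0$ if and only if $B^2-T+\frac32\log T\to\infty$.

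\item In the same regime and for bounded returns, we identify the distribution generated by the bounded predictor of least population loss (Theorem~\ref{thm:law}). We then find the long-only problems that the investor actually solves: mean-variance with a ridge penalty, and mean-CVaR with an entropy reward (Theorems~\ref{thm:mv} and~\ref{thm:cvar}). The two portfolios tend to equal weights when $\lim B^2/T$ is below $1$ and $1/4$, respectively.
\end{itemize}

\subsection{Related Work}

The closest negative result is due to Zhou \cite{Zhou}. He constructs score estimates, some realized by a fixed Diffusion Transformer architecture, that have small $L^2$ error and whose samples converge weakly while all their moments diverge. His examples place a perturbation in a remote region, where the Euler scheme overshoots. The idea that rare trajectories separate weak from Wasserstein convergence is common to his work and ours. Our lower bound, however, covers every bounded noise predictor, persists as the steps shrink, and is attained. Our portfolio results concern the loss minimizer itself.

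That errors in the predicted noise are magnified at high noise levels is a known reason to prefer other parameterizations \cite{Karras,Salimans}. Endo and Kobayashi \cite{Endo} bound from below the slope that a noise predictor needs, whereas we study its range. The effect of the horizon has been analyzed for the likelihood in \cite{Franzese} and for bounded test statistics in \cite{Giap}. In statistical theory, Oko, Akiyama and Suzuki \cite{Oko} use bounded networks with $B^2$ and $T$ both logarithmic in the sample size. They, and Lee, Lu and Tan \cite{Lee}, truncate the generated samples. Theorem~\ref{thm:opt} shows how large $B$ must be if no such correction is made.

Norm penalties \cite{DeMiguel} and entropy criteria \cite{Bera} are established ways to diversify a portfolio, and equal weights are optimal in the limit of large model ambiguity \cite{Pflug}. In those papers the investor chooses the regularization. Here the sampler introduces it. Our tail estimate is an escape problem of the kind studied by Kramers \cite{Kramers}, which we solve directly for the discrete chain. One step of the proof uses the usual path-space relative entropy argument for diffusion samplers \cite{Chen}.

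Section~\ref{sec:problem} sets up the portfolio problems and Section~\ref{sec:model} the sampler. Section~\ref{sec:error} states and discusses the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:problem}

Fix the observed factor matrix $x$, and let $P$ be the conditional distribution of the return vector $R\in\mathbb{R}^D$. We drop $x$ from the notation. As in the experiments and the error analysis of \cite{Gao}, portfolios lie in the simplex $\Omega=\{\omega\ge0:\mathbf 1^\top\omega=1\}$. For a return distribution $Q$, the two objectives to be maximized are
\begin{align*}
G_Q^{\mathrm{MV}}(\omega)&=\E_Q[\omega^\top R]-\tfrac{\gamma}{2}\mathrm{Var}_Q(\omega^\top R)-\mathrm{tc}(\omega),\\
G_Q^{\mathrm{CVaR}}(\omega)&=\E_Q[\omega^\top R]-\tfrac{\Gamma}{2}\CVaR^Q(-\omega^\top R)-\mathrm{tc}(\omega).
\end{align*}
Here $\gamma,\Gamma>0$ and $\beta\in(0,1)$ are fixed. The transaction cost $\mathrm{tc}$ is any fixed continuous function on $\Omega$, such as the proportional cost of \cite{Gao}. For an integrable loss $X$,
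\begin{equation}\label{eq:RU}
\CVaR(X)=\min_{\alpha\in\mathbb R}\Big\{\alpha+\frac{\E(X-\alpha)_+}{1-\beta}\Big\},
\end{equation}
and the minimum is attained at a $\beta$-quantile of $X$ \cite{RU}.

The investor chooses a maximizer $\hat\omega$ of $G_Q$, where $Q$ is the generated distribution. The suboptimality gap is $\max_\Omega G_P-G_P(\hat\omega)$. Like the theory in \cite{Gao}, we work with $Q$ itself and not with a finite set of scenarios.

\section{Diffusion Models with Bounded Noise Predictors}\label{sec:model}

Let $\eta_1,\dots,\eta_N\in(0,1)$ be a variance schedule, and put
\[
\bar\zeta_n=\prod_{j\le n}(1-\eta_j),\qquad T=-\log\bar\zeta_N,\qquad \bar\eta=\max_n\eta_n .
\]
Given a noise predictor $\eps$, the DDPM sampler starts from $\tilde R^{(N)}\sim\mathcal N(0,I_D)$ and iterates
\begin{equation}\label{eq:ddpm}
\tilde R^{(n-1)}=\frac{1}{\sqrt{1-\eta_n}}\Big(\tilde R^{(n)}-\frac{\eta_n\,\eps(\tilde R^{(n)},n)}{\sqrt{1-\bar\zeta_n}}\Big)+\sqrt{\frac{1-\bar\zeta_{n-1}}{1-\bar\zeta_n}\eta_n}\;\xi_n ,
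\end{equation}
with independent standard Gaussian vectors $\xi_n$. We write $\tilde R=\tilde R^{(0)}$ and denote its law by $Q^\eps$. The population training loss is
\[
L(\eps)=\frac1N\sum_{n=1}^N\E\|\epsilon-\eps(R^{(n)},n)\|_2^2,\qquad R^{(n)}=\sqrt{\bar\zeta_n}\,R+\sqrt{1-\bar\zeta_n}\,\epsilon,
\]
where $\epsilon\sim\mathcal N(0,I_D)$ is independent of $R$. It is minimized by $\eps^*(r,n)=\E[\epsilon\mid R^{(n)}=r]$, which we define everywhere by Bayes' formula.

\textbf{The output layer.} In the network of \cite{Gao}, the prediction for asset $i$ has the form
\[
\eps_i=a^\top\big(g_{i,n}\odot\mathrm{LN}(e_i)+f_{i,n}\big)+a_0 ,
\]
where $e_i\in\mathbb R^{d}$ is the final token embedding. The scale $g_{i,n}$ and shift $f_{i,n}$ depend on the factors and on $n$, but not on the noisy returns. Layer normalization gives $\|\mathrm{LN}(e_i)\|_2\le\sqrt d$, so
\[
|\eps_i|\le\max_{j,n}\big\{\sqrt d\,\|a\odot g_{j,n}\|_2+|a^\top f_{j,n}+a_0|\big\}.
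\]
For any $B$ at least this large, and whatever the earlier layers compute, the network belongs to
\[
\CB=\{\eps\text{ measurable}:\ |\eps_i(r,n)|\le B\text{ for all }i,r,n\}.
\]

\textbf{The loss minimizer.} Let $\clip_B$ denote coordinatewise projection onto $[-B,B]$. The excess loss $L(\eps)-L(\eps^*)$ is the average of $\E\|\eps-\eps^*\|_2^2$ over the steps, and each $R^{(n)}$ has a positive density. Hence the unique continuous minimizer of $L$ over $\CB$ is
\[
\eps^B=\clip_B(\eps^*).
\]
It represents perfect training with unlimited data and capacity, subject only to the output range.

\section{Error Analysis}\label{sec:error}

Section~\ref{sec:lower} gives the lower bound and shows that it is attained. Section~\ref{sec:law} describes the samples of the loss minimizer, and Section~\ref{sec:port} derives the consequences for portfolios. Throughout, $\xi$ is a standard Gaussian scalar and $\varphi$ is its density.

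\subsection{The smallest attainable Wasserstein error}\label{sec:lower}

The first result needs no assumption on the data or the schedule.

\begin{theorem}[Lower Bound for Every Bounded Predictor]\label{thm:lower}
Let $\eps\in\CB$, $q\ge1$ and $\omega\in\mathbb R^D\setminus\{0\}$. Put $b=\sqrt{2/(1-\bar\eta)}\,B\|\omega\|_1/\|\omega\|_2$. Then
\[
\inf_{a\in\mathbb R}\E|\omega^\top\tilde R-a|^q\ \ge\ \big(2(1-\bar\eta)(e^T-1)\|\omega\|_2^2\big)^{q/2}\,\E(|\xi|-b)_+^q .
\]
Moreover, $\E(|\xi|-b)_+^q\ge c_q(1+b)^{-q-1}e^{-b^2/2}$, where $c_q>0$ depends only on $q$.
\end{theorem}

For fixed $B$ and $\bar\eta\le1/2$, the third moment of $\tilde R$ is therefore at least of order $e^{3T/2}$. This does not contradict Theorem~3 of \cite{Gao}. It shows that the moment constant $M_3$ in that theorem cannot stay bounded as $T$ grows unless the output range grows too.

For a numerical example, take the schedule of \cite{Ho}, for which $\bar\eta=0.02$ and $e^T\approx2.5\times10^4$. Every generated return has variance above $30$ if $B=2$, and above $0.07$ if $B=3$. For $B=4$ the bound drops to about $3\times10^{-5}$.

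The remaining results are asymptotic, along sequences of schedules and ranges of the following kind.

\begin{assumption}\label{as:regime}
The dimension $D$ and the distribution $P$ are fixed, $T\to\infty$, $\bar\eta\le T^{-8}$, and $B^2/T\to c\in(0,\infty)$.
\end{assumption}

The step condition holds for a linear schedule with $N\ge2T^9$. We have not optimized the exponent.

\begin{theorem}[Optimal Wasserstein Error]\label{thm:opt}
Suppose that Assumption~\ref{as:regime} holds and $P$ has a finite second moment. Then
\[
\inf_{\eps\in\CB}\W(P,Q^\eps)^2=D\Lambda+o(1+\Lambda),\qquad \Lambda=\frac{2\,e^{T-B^2}}{\sqrt\pi\,B^3}.
\]
\end{theorem}

The leading term does not depend on $P$. Thus smoothness or light tails of the returns cannot improve the threshold $B^2=T-\frac32\log T+O(1)$. The theorem covers, in particular, the return distributions allowed in \cite{Gao}.

\subsection{The distribution generated by the loss minimizer}\label{sec:law}

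\begin{assumption}\label{as:bounded}
The distribution $P$ is supported in $[-\rho,\rho]^D$ for some $\rho<\infty$.
\end{assumption}

This replaces the positive smooth density assumed in \cite{Gao}. It allows any dependence between assets, and it holds when prices are subject to daily limits, as in the market studied there. Define
\[
p=\frac{e^{-B^2}}{2\pi},\qquad \ell=\frac{\sqrt{e^T-1}}{B},\qquad F(t)=\int_t^\infty\frac{e^{-y}}{y}\,dy,\qquad
\lambda_q=\frac{(q-1)!\,e^{qT/2-B^2}}{\pi B^q},
\]
and write $\lambda=\lambda_2$. From here on, $Q$ without a superscript is the law generated by $\eps^B$.

\begin{theorem}[True Returns Plus Outliers]\label{thm:law}
Under Assumptions~\ref{as:regime} and~\ref{as:bounded}, we have $L(\eps^B)-L(\eps^*)\le De^{-B^2/2}$. A sample from $Q$ can be written as
\[
\tilde R=R+H+\mathcal E,
\]
where $R\sim P$ and $\E\|\mathcal E\|_2^q\to0$ for every $q\ge1$. The coordinates of $H$ are i.i.d.\ and symmetric, their law does not depend on $P$, and they tend to zero in probability. Furthermore:
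\begin{itemize}
\item[(a)] $\PP(H_1>t\ell)/p\to F(t)$ for every $t>0$;
\item[(b)] $\E|H_1|^q=\lambda_q+o(1+\lambda_q)$ for every integer $q\ge1$;
\item[(c)] $\E\tilde R\to\E R$ and $\mathrm{Cov}(\tilde R)=\mathrm{Cov}(R)+\lambda I_D+o(1+\lambda)$;
\item[(d)] $\W(P,Q)^2=D\lambda+o(1+\lambda)$.
\end{itemize}
\end{theorem}

The vectors $R$ and $H$ need not be independent. Since $\lambda/\Lambda=B/(2\sqrt\pi)$, minimizing the loss does not minimize the Wasserstein error. For instance, if $B^2=T-\frac54\log T$, the error of the best predictor in $\CB$ tends to zero while that of $\eps^B$ tends to infinity.

The following heuristic explains the scales. At high noise, a coordinate $u$ of the sampler behaves like a diffusion with drift $u/2-\clip_B(u)$. The drift points inward for $|u|<2B$ and outward beyond. The barrier at $2B$ is crossed at a rate of order $e^{-B^2}$, and an early crossing is then magnified by about $e^{T/2}$.

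\subsection{Mean-variance and mean-CVaR portfolios}\label{sec:port}

\begin{theorem}[Implicit Ridge Penalty]\label{thm:mv}
Under Assumptions~\ref{as:regime} and~\ref{as:bounded}, uniformly in $\omega\in\Omega$,
\[
G_Q^{\mathrm{MV}}(\omega)=G_P^{\mathrm{MV}}(\omega)-\frac{\gamma\lambda}{2}\|\omega\|_2^2+o(1+\lambda),\qquad \lambda=\frac{e^{T-B^2}}{\pi B^2}.
\]
If $\lambda\to\lambda_\infty<\infty$, every limit point of $\hat\omega$ maximizes $G_P^{\mathrm{MV}}(\omega)-\frac{\gamma\lambda_\infty}{2}\|\omega\|_2^2$ on $\Omega$. If $\lambda\to\infty$, then $\hat\omega\to\mathbf 1/D$.
\end{theorem}

For mean-CVaR the regularizer is the pairwise entropy
\[
\Ent(\omega)=\sum_{i<j}\Big(\omega_i\log\frac{\omega_i+\omega_j}{\omega_i}+\omega_j\log\frac{\omega_i+\omega_j}{\omega_j}\Big),
\]
in which a pair containing a zero weight contributes zero.

\begin{theorem}[Implicit Entropy Reward]\label{thm:cvar}
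Under Assumptions~\ref{as:regime} and~\ref{as:bounded}, uniformly in $\omega\in\Omega$,
\[
G_Q^{\mathrm{CVaR}}(\omega)=G_P^{\mathrm{CVaR}}(\omega)+\frac{\Gamma}{2(1-\beta)}\Big(\kappa\,\Ent(\omega)-\frac{\E|H_1|}{2}\Big)+o(1+\kappa),\qquad
\kappa=\frac{e^{T/2-2B^2}}{2\pi^2B}.
\]
If $\kappa\to\kappa_\infty<\infty$, every limit point of $\hat\omega$ maximizes $G_P^{\mathrm{CVaR}}+\frac{\Gamma\kappa_\infty}{2(1-\beta)}\Ent$ on $\Omega$. If $\kappa\to\infty$, then $\hat\omega\to\mathbf 1/D$.
\end{theorem}

Outliers in a single asset raise the CVaR in proportion to $\|\omega\|_1$, which is constant on $\Omega$. They change the reported risk and leave the decision alone. The decision responds to two simultaneous outliers of opposite sign, which partly cancel. This event has probability of order $p^2$, hence the exponent $2B^2$.

Table~\ref{tab} collects the thresholds. For $1/4<c<1$, the Wasserstein bound on the mean-CVaR gap in \cite[Theorem~2]{Gao} diverges although the gap tends to zero. For $c<1/4$, both portfolios converge to equal weights whatever $P$ is, so the information in the factors is lost.

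\begin{table}[h]
\centering
\caption{Behavior of the loss minimizer under Assumptions~\ref{as:regime} and~\ref{as:bounded}, with $c=\lim B^2/T$. For every $c>0$, the excess loss vanishes and $Q$ converges weakly to $P$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Quantity & Threshold for $c$ & Above it & Below it\\
\midrule
Third moment of $Q$ & $3/2$ & bounded & diverges\\
$\W(P,Q)$ & $1$ & tends to $0$ & diverges\\
Mean-variance portfolio & $1$ & gap tends to $0$ & tends to $\mathbf 1/D$\\
Reported CVaR & $1/2$ & consistent & diverges\\
Mean-CVaR portfolio & $1/4$ & gap tends to $0$ & tends to $\mathbf 1/D$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusion}

For a noise predictor with bounded output, a guarantee that passes from training loss to portfolio quality needs a condition relating the output range to the horizon. We found the sharp condition for the Wasserstein error in the fine-step limit and, for bounded returns and the loss minimizer, for both portfolio problems.

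The required range grows only like $\sqrt T$, and training can enlarge $B$. We therefore make no claim that the network trained in \cite{Gao} lies below the thresholds. For bounded returns the outliers can also be avoided by bounding the predicted clean return instead of the predicted noise, as in \cite{Zhou}. Three questions remain open: the mean-CVaR threshold for unbounded returns, the case of growing $D$, and the effect of using finitely many scenarios, which may contain no outlier.

\begin{thebibliography}{99}\small
\bibitem{Bera} A. K. Bera and S. Y. Park. Optimal portfolio diversification using the maximum entropy principle. \emph{Econometric Reviews}, 27, 2008.
\bibitem{Chen} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang. Sampling is as easy as learning the score. \emph{ICLR}, 2023.
\bibitem{DeMiguel} V. DeMiguel, L. Garlappi, F. J. Nogales and R. Uppal. A generalized approach to portfolio optimization: improving performance by constraining portfolio norms. \emph{Management Science}, 55, 2009.
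\bibitem{Endo} Y. Endo and M. Kobayashi. How much must a diffusion network amplify its input? arXiv:2612.41725.
\bibitem{Franzese} G. Franzese et al. How much is enough? A study on diffusion times in score-based generative models. arXiv:2206.05173.
\bibitem{Gao} X. Gao, M. He, X. He and J. Zha. Factor-based conditional diffusion model for contextual portfolio optimization. arXiv:2509.22088.
\bibitem{Giap} G. Giapitzakis, A. Moitra, A. Risteski and D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617.
\bibitem{Ho} J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem{Karras} T. Karras, M. Aittala, T. Aila and S. Laine. Elucidating the design space of diffusion-based generative models. \emph{NeurIPS}, 2022.
\bibitem{Kramers} H. A. Kramers. Brownian motion in a field of force and the diffusion model of chemical reactions. \emph{Physica}, 7, 1940.
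\bibitem{Lee} H. Lee, J. Lu and Y. Tan. Convergence of score-based generative modeling for general data distributions. arXiv:2209.12381.
\bibitem{Oko} K. Oko, S. Akiyama and T. Suzuki. Diffusion models are minimax optimal distribution estimators. \emph{ICML}, 2023.
\bibitem{Peebles} W. Peebles and S. Xie. Scalable diffusion models with transformers. \emph{ICCV}, 2023.
\bibitem{Pflug} G. Ch. Pflug, A. Pichler and D. Wozabal. The $1/N$ investment strategy is optimal under high model ambiguity. \emph{Journal of Banking \& Finance}, 36, 2012.
\bibitem{RU} R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. \emph{Journal of Banking \& Finance}, 26, 2002.
\bibitem{Salimans} T. Salimans and J. Ho. Progressive distillation for fast sampling of diffusion models. \emph{ICLR}, 2022.
\bibitem{Zhou} Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.
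\end{thebibliography}

\appendix
\section{Appendix}

\subsection{A change of variables and the proof of Theorem~\ref{thm:lower}}

Put $v_n=1/\bar\zeta_n-1$, so that $v_0=0$ and $v_N=e^T-1$, and let
\[
\delta_n=\frac{v_n-v_{n-1}}{v_n}=\eta_n\Big(1+\frac1{v_n}\Big)\in(0,1].
\]
For $Z_n=\tilde R^{(n)}/\sqrt{\bar\zeta_n}$, the recursion \eqref{eq:ddpm} reads
\begin{equation}\label{eq:Z}
Z_{n-1}=Z_n-\delta_n\sqrt{v_n}\,\eps(\tilde R^{(n)},n)+\sqrt{\delta_nv_{n-1}}\,\xi_n,
\end{equation}
with $Z_N\sim\mathcal N(0,(1+v_N)I_D)$ and $Z_0=\tilde R$. Define $K_n,k_n,S_n,w_n$ by
\[
K_n=\sum_{j\le n}\delta_j\sqrt{v_j}=k_n\sqrt{v_n},\qquad S_n=\sum_{j\le n}\sqrt{\delta_jv_{j-1}}\,\xi_j\sim\mathcal N(0,w_nv_nI_D).
\]
Telescoping gives
\begin{equation}\label{eq:kw}
(2-k_n)\sqrt{v_n}=\sum_{j\le n}\frac{(\sqrt{v_j}-\sqrt{v_{j-1}})^2}{\sqrt{v_j}},\qquad
(1-w_n)v_n=\sum_{j\le n}(v_j-v_{j-1})\delta_j .
\end{equation}
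In particular, $k_n\le2$ and $w_n\le1$. We will also use the identity
\begin{equation}\label{eq:gauss}
\E(|\xi|-b)_+^q=2\varphi(b)\int_0^\infty y^qe^{-by-y^2/2}\,dy,\qquad b\ge0.
\end{equation}
For $q=2$ this is at most $e^{-b^2/2}$, and it is asymptotic to $4\varphi(b)/b^3$ as $b\to\infty$. Consequently, under Assumption~\ref{as:regime},
\begin{equation}\label{eq:Lambda}
2e^T\,\E(|\xi|-b)_+^2=(1+o(1))\Lambda\qquad\text{whenever } b=\sqrt2B+o(1/B).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Summing \eqref{eq:Z} gives $\tilde R=G-A$, where $G=Z_N+S_N\sim\mathcal N(0,VI_D)$ and $\|A\|_\infty\le BK_N\le2B\sqrt{v_N}$. By \eqref{eq:kw},
\[
V=1+2v_N-\sum_{j\le N}(v_j-v_{j-1})\delta_j .
\]
The terms with $v_j\le1$ sum to at most $1$, and the others have $\delta_j\le2\bar\eta$. Hence $V\ge V_0:=2(1-\bar\eta)v_N$. For any $a$,
\[
|\omega^\top\tilde R-a|^q\ge\big(|\omega^\top G-a|-2B\sqrt{v_N}\|\omega\|_1\big)_+^q .
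\]
The expectation of the right side is even and convex in $a$, so it is smallest at $a=0$. There it is increasing in $V$, and replacing $V$ by $V_0$ gives the first claim. For the second, restrict the integral in \eqref{eq:gauss} to $y\le1/(1+b)$, where $by+y^2/2\le1$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:opt} and~\ref{thm:law}}

From now on Assumption~\ref{as:regime} holds and $T$ is large. The constant $C$ may change from line to line and depends only on $c$, $D$ and $\rho$. We study the predictors $\psi(\eps^*)\in\CB$, where $\psi$ acts coordinatewise and is one of
\[
\psi_0(u)=\clip_B(u),\qquad \psi_1(u)=\clip_B\big(2u-\clip_{B/2}(u)\big).
\]
Both functions are odd, nondecreasing and 2-Lipschitz. The first gives $\eps^B$. The second reaches the value $B$ already at $u=3B/4$, and it will attain the lower bound.

Using the same noises as in \eqref{eq:Z}, define a chain that does not depend on $P$:
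\begin{equation}\label{eq:h}
h_N=\sqrt{\frac{v_N}{1+v_N}}\,Z_N,\qquad h_{n-1}=h_n-\delta_n\sqrt{v_n}\,\psi\Big(\frac{h_n}{\sqrt{v_n}}\Big)+\sqrt{\delta_nv_{n-1}}\,\xi_n,\qquad H=h_0 .
\end{equation}
The coordinates of $H$ are i.i.d.\ and symmetric. The theorems rest on two lemmas, proved in Sections~\ref{sec:tail} and~\ref{sec:dec}.

\begin{lemma}\label{lem:tail}
For both choices of $\psi$, $H_1\to0$ in probability. In addition:
\begin{itemize}
\item[(a)] For $\psi_0$, $\PP(H_1>t\ell)/p\to F(t)$ for every $t>0$, and $\PP(H_1>t\ell)\le CpF(t/8)$ whenever $t\ell\ge1$.
\item[(b)] For $\psi_1$, $\E H_1^2\le\Lambda+o(1+\Lambda)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:dec}
Let Assumption~\ref{as:bounded} hold, and let $\tilde R$ be generated by $\psi(\eps^*)$, for either choice of $\psi$. On an extension of the probability space there is $R\sim P$ such that $\mathcal E=\tilde R-R-H$ satisfies $\E\|\mathcal E\|_2^q\to0$ for every $q\ge1$.
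\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Suppose first that Assumption~\ref{as:bounded} holds. Lemmas~\ref{lem:tail}(b) and~\ref{lem:dec} give the upper bound, with the predictor $\psi_1(\eps^*)$. For the lower bound, let $\eps\in\CB$ and write $\tilde R=G-A$ as above. Under any coupling with $R\sim P$,
\[
\E\|\tilde R-R\|_2^2\ge\sum_i\E(|\tilde R_i|-\rho)_+^2\ge DV_0\,\E\Big(|\xi|-\frac{2B\sqrt{v_N}+\rho}{\sqrt{V_0}}\Big)_+^2 .
\]
By \eqref{eq:Lambda}, the right side is $(1+o(1))D\Lambda$.

For general $P$, let $P_\rho$ be the law of $\clip_\rho(R)$. The class $\CB$ does not depend on the target, so the triangle inequality and the bounded case give
\[
\limsup\frac{\big|\inf_{\eps\in\CB}\W(P,Q^\eps)-\sqrt{D\Lambda}\big|}{1+\sqrt\Lambda}\le\W(P,P_\rho).
\]
The right side tends to zero as $\rho\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Each $\eps^*_i(R^{(n)},n)$ is a conditional expectation of a standard Gaussian variable. By Jensen's inequality and \eqref{eq:gauss},
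\begin{equation}\label{eq:jensen}
\E\big(|\eps_i^*(R^{(n)},n)|-b\big)_+^2\le e^{-b^2/2},\qquad b\ge0.
\end{equation}
Taking $b=B$ bounds the excess loss. The decomposition and part (a) follow from the two lemmas with $\psi=\psi_0$.

For (b), write $\E|H_1|^q=2\int_0^\infty qy^{q-1}\PP(H_1>y)\,dy$. The range $y\le1$ contributes $o(1)$. On the remaining range, substitute $y=t\ell$ and apply dominated convergence with Lemma~\ref{lem:tail}(a). Since $\int_0^\infty qt^{q-1}F(t)\,dt=(q-1)!$, this range contributes $(1+o(1))2p\ell^q(q-1)!=(1+o(1))\lambda_q$.

For (c), we have $\E H=0$ and $\mathrm{Cov}(H)=\E H_1^2\,I_D$. The cross terms with $R$ satisfy $\E|R_iH_j|\le\rho\,\E|H_1|=o(1+\lambda)$, because $\lambda_1/\lambda\to0$. The terms involving $\mathcal E$ are $o(1+\lambda)$ by the Cauchy--Schwarz inequality.

For (d), the decomposition gives the upper bound. Conversely, $\W(P,Q)^2\ge\sum_i\E(|\tilde R_i|-\rho)_+^2$. We have $(|\tilde R_i|-\rho)_+\ge(|H_i|-2\rho)_+-|\mathcal E_i|$, and
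\[
\E(|H_i|-2\rho)_+^2\ge\E H_i^2-4\rho\,\E|H_i|=\lambda+o(1+\lambda).
\]
Minkowski's inequality completes the proof.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:port}}

\begin{proof}[Proof of Theorem~\ref{thm:mv}]
The expansion follows from Theorem~\ref{thm:law}(c). If functions on the compact set $\Omega$ converge uniformly to a continuous function, then limit points of their maximizers maximize the limit. Apply this to $G_Q^{\mathrm{MV}}$ when $\lambda$ converges, and to $G_Q^{\mathrm{MV}}/\lambda$ when $\lambda\to\infty$. In the second case the limit is $-\frac\gamma2\|\omega\|_2^2$, whose only maximizer is $\mathbf 1/D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cvar}]
All estimates below are uniform in $\omega\in\Omega$. The means converge by Theorem~\ref{thm:law}(c). By \eqref{eq:RU}, CVaR is Lipschitz in $L^1$, so dropping $\mathcal E$ costs $o(1)$.

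Let $X=-\omega^\top R$ and $X'=-\omega^\top H$. Then $|X|\le\rho$, and $|X'|\le\|H\|_\infty\to0$ in probability. For both $X$ and $X+X'$, we may therefore restrict \eqref{eq:RU} to $|\alpha|\le\rho+1$. For such $\alpha$,
\[
\big|(X+X'-\alpha)_+-(X-\alpha)_+-X'_+\big|\le\min(|X'|,|X-\alpha|)\le\min(\|H\|_\infty,2\rho+1).
\]
The last expression has vanishing expectation. Since $X'$ is symmetric,
\begin{equation}\label{eq:cvar1}
\CVaR(-\omega^\top\tilde R)=\CVaR(-\omega^\top R)+\frac{\E|\omega^\top H|}{2(1-\beta)}+o(1).
\end{equation}

Put $\hat H_i=H_i\mathbf 1\{|H_i|>1\}$. Then $\E|H_i-\hat H_i|\to0$ and $\PP(\hat H_i\ne0)\to0$. Let $A_\pm=\sum_i\omega_i\hat H_i^\pm$, where $\hat H_i^\pm$ are the positive and negative parts. From $|A_+-A_-|=A_++A_--2\min(A_+,A_-)$ we obtain
\begin{equation}\label{eq:cvar2}
\E|\omega^\top H|=\E|H_1|-2\,\E\min(A_+,A_-)+o(1).
\end{equation}
Let $M_{ij}=\min(\omega_i\hat H_i^+,\omega_j\hat H_j^-)$. Then
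\[
\sum_{i\ne j}M_{ij}\,\mathbf 1\{\hat H_k=0\text{ for all }k\ne i,j\}\le\min(A_+,A_-)\le\sum_{i\ne j}M_{ij}.
\]
By independence, $\E\min(A_+,A_-)=(1+o(1))\sum_{i\ne j}\E M_{ij}$.

Set $g(t)=\PP(\hat H_1>t\ell)/p$. By Lemma~\ref{lem:tail}(a), $g\to F$ pointwise. The bound $g(t)\le CF(t/8)$ holds for all $t>0$, because $g$ is constant on $(0,1/\ell]$ and $F$ is decreasing. Hence $g\to F$ in $L^2(0,\infty)$. Replacing $t$ by $t/\omega_i$ does not increase $L^2$ norms, so for $\omega_i,\omega_j>0$,
\[
\frac{\E M_{ij}}{\ell p^2}=\int_0^\infty g(t/\omega_i)g(t/\omega_j)\,dt=\int_0^\infty F(t/\omega_i)F(t/\omega_j)\,dt+o(1).
\]
By Fubini's theorem and the substitution $(y,y')=(r\theta,r(1-\theta))$, the last integral equals
\begin{align*}
\iint_{y,y'>0}\min(\omega_iy,\omega_jy')\frac{e^{-y-y'}}{yy'}\,dy\,dy'
&=\int_0^1\min\Big(\frac{\omega_i}{1-\theta},\frac{\omega_j}{\theta}\Big)d\theta\\
&=\omega_i\log\frac{\omega_i+\omega_j}{\omega_i}+\omega_j\log\frac{\omega_i+\omega_j}{\omega_j}.
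\end{align*}
Since $2\ell p^2=(1+o(1))\kappa$, we get $\E\min(A_+,A_-)=\kappa\,\Ent(\omega)+o(\kappa)$. With \eqref{eq:cvar1} and \eqref{eq:cvar2}, this proves the expansion.

The $(i,j)$ term of $\Ent$ is at most $(\omega_i+\omega_j)\log2$, with equality exactly when $\omega_i=\omega_j$. Thus $\Ent\le(D-1)\log2$ on $\Omega$, and its only maximizer is $\mathbf 1/D$. After removing the term $\E|H_1|$, which does not depend on $\omega$, the claims about $\hat\omega$ follow as in Theorem~\ref{thm:mv}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}\label{sec:tail}

Let $m$ be the smallest index with $v_m\ge T^{-2}$, and put $s_n=\log(v_N/v_n)$. For $n\ge m$,
\begin{equation}\label{eq:grid}
\delta_n\le2T^{-6},\qquad v_m\le2T^{-2},\qquad \sum_{j>m}\delta_j\le s_m\le2T,\qquad 2-k_n,\ 1-w_n\in[0,3T^{-2}].
\end{equation}
The first three bounds follow from $\delta_n=\eta_n(1+1/v_n)$ and $s_{n-1}-s_n=-\log(1-\delta_n)\ge\delta_n$. For the last, note that $(\sqrt{v_j}-\sqrt{v_{j-1}})/\sqrt{v_j}\le\delta_j$ in \eqref{eq:kw}. Then use $\delta_j\le1$ for the terms with $v_j\le T^{-6}$, and $\delta_j\le2T^{-2}$ for the others.

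In this section we consider one coordinate, so all variables are scalars. For $n>m$, the normalized state $U_n=h_n/\sqrt{v_n}$ satisfies
\begin{equation}\label{eq:U}
U_{n-1}=\frac{U_n-\delta_n\psi(U_n)}{\sqrt{1-\delta_n}}+\sqrt{\delta_n}\,\xi_n,\qquad U_N\sim\mathcal N(0,1).
\end{equation}
Let $U^\circ_N=U_N$ and $U^\circ_{n-1}=\sqrt{1-\delta_n}\,U_n^\circ+\sqrt{\delta_n}\,\xi_n$. This is the chain without clipping, and each $U_n^\circ$ is standard Gaussian. We need the following comparison, whose proof comes after that of Lemma~\ref{lem:tail}.

\begin{lemma}\label{lem:close}
For $\psi=\psi_0$ there is an event $\mathcal G$ with $\PP(\mathcal G^c)=o(\varphi(B))$ on which $|U_n-U_n^\circ|\le8B^{-3/2}$ for all $m\le n\le N$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
\emph{Step 1: an exact formula for the tail.} Define
\[
Y_n=h_n-BK_n+S_n .
\]
This is the output that the chain would produce if $\psi$ were replaced by the constant $B$ in the last $n$ steps. By \eqref{eq:h},
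\[
Y_0=H,\qquad Y_{n-1}-Y_n=\delta_n\sqrt{v_n}\,\big(B-\psi(U_n)\big)\ge0 .
\]
In particular,
\begin{equation}\label{eq:HY}
0\le H-Y_m\le2BK_m\le6B/T\to0 .
\end{equation}
A monotone sequence crosses a level at most once, and $S_n$ is independent of $U_n$. Hence, for $t\ge0$ and $t_n=te^{s_n/2}$,
\begin{equation}\label{eq:cross}
\PP(Y_m>t\ell)=\PP(Y_N>t\ell)+\sum_{n=m+1}^N\E J_n(U_n),
\end{equation}
where
\[
J_n(u)=\PP\big(y-\delta_n(B-\psi(u))<\sqrt{w_n}\,\xi\le y\big),\qquad y=Bk_n-u+t_n/B .
\]
Since $Y_N\sim\mathcal N(-Bk_N\sqrt{v_N},(1+w_N)v_N)$, the Gaussian tail bound and \eqref{eq:grid} give
\begin{equation}\label{eq:init}
\PP(Y_N>t\ell)\le CB^{-1}p\,e^{-t/2}.
\end{equation}

\emph{Step 2: estimates for $J_n$.} We have $J_n(u)=0$ for $u\ge B$. For $z=B-u>0$, the mean value theorem gives
\[
J_n(u)=\delta_n\big(B-\psi(u)\big)\,w_n^{-1/2}\varphi\Big(\frac{B+z+t_n/B-r}{\sqrt{w_n}}\Big),\qquad 0\le r\le 4B/T^2=o(1/B).
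\]
Use $w_n\le1$ and $r\le1/B$, and expand the square. This yields
\begin{equation}\label{eq:Jup}
J_n(u)\le C\delta_n\varphi(B)\big(B-\psi(u)\big)\,e^{-(B-1)z-z^2/2-t_n/2}.
\end{equation}
For $\psi=\psi_0$ we have $B-\psi(u)\le z$, with equality when $z\le2B$. Uniformly for bounded $z$ and $t_n$, the same expansion then gives
\begin{equation}\label{eq:Jas}
J_n(u)=(1+o(1))\,\delta_n\varphi(B)\,z\,e^{-Bz-z^2/2-t_n}.
\end{equation}

\emph{Step 3: the case $\psi_0$.} The variable $z^\circ=B-U_n^\circ$ has density $\varphi(B)e^{Bz-z^2/2}$, so for bounded measurable $f$,
\begin{equation}\label{eq:tilt}
\E\big[e^{-Bz^\circ}f(z^\circ)\big]=\varphi(B)\int_{\mathbb R} f(z)e^{-z^2/2}\,dz .
\end{equation}
Recall that $p=\varphi(B)^2$. By \eqref{eq:Jup}, $J_n\le C\delta_n\varphi(B)e^{-t_n/2}$ everywhere. Thus $\mathcal G^c$ contributes $o(\delta_np\,e^{-t_n/2})$ to $\E J_n(U_n)$. On $\mathcal G$ we have $B-U_n=z^\circ+o(1/B)$, so
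\[
J_n(U_n)\le C\delta_n\varphi(B)e^{-Bz^\circ-t_n/2}.
\]
By \eqref{eq:tilt}, it follows that
\begin{equation}\label{eq:EJup}
\E J_n(U_n)\le C\delta_np\,e^{-t_n/2},
\end{equation}
and that $\mathcal G\cap\{|z^\circ|>a\}$ contributes at most $C\delta_np\int_{|z|>a}e^{-z^2/2}dz$.

On $\mathcal G\cap\{|z^\circ|\le a\}$, for fixed $a$ and bounded $t_n$, \eqref{eq:Jas} gives
\[
J_n(U_n)=\delta_n\varphi(B)e^{-Bz^\circ}\big(z^\circ_+e^{-(z^\circ)^2/2-t_n}+o(1)\big).
\]
The main term is at most $C\delta_n\varphi(B)$ everywhere, so removing the restriction to $\mathcal G$ from its expectation costs $o(\delta_np)$. Apply \eqref{eq:tilt} and then let $a\to\infty$. Since $\int_0^\infty ze^{-z^2}dz=1/2$, we obtain
\begin{equation}\label{eq:EJas}
\E J_n(U_n)=\delta_np\,\big(\tfrac12e^{-t_n}+o(1)\big),\qquad\text{uniformly for bounded }t_n .
\end{equation}

Now sum over $n$. For $t>0$ and $a\ge0$,
\begin{equation}\label{eq:sum}
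\sum_{n>m,\ s_n\ge a}\delta_ne^{-t_n/2}\le\int_a^\infty e^{-te^{s/2}/4}\,ds=2F\big(te^{a/2}/4\big).
\end{equation}
For fixed $t>0$, this bound and \eqref{eq:EJup} control the terms with large $s_n$. By \eqref{eq:EJas}, the other terms form a Riemann sum. With \eqref{eq:cross} and \eqref{eq:init}, we conclude that
\[
\frac{\PP(Y_m>t\ell)}{p}\to\frac12\int_0^\infty e^{-te^{s/2}}ds=F(t).
\]
The same bounds give $\PP(Y_m>t\ell)\le CpF(t/4)$ for all $t>0$, because $F(y)\ge e^{-y}/(1+y)\ge e^{-2y}$. They also give $\PP(Y_m>0)\le CTp\to0$. By \eqref{eq:HY} and the continuity of $F$, part (a) follows. By \eqref{eq:HY} and symmetry, $H\to0$ in probability.

\emph{Step 4: the case $\psi_1$.} Now $J_n(u)=0$ unless $z>B/4$. By \eqref{eq:Jup},
\[
J_n(u)\le C\delta_nB\varphi(B)\,e^{-B^2/33-t_n/2}\min\big(1,e^{-B(B-|u|)}\big).
\]
The right side is nondecreasing in $|u|$. We claim that $|U_n|$ is stochastically smaller under $\psi_1$ than under $\psi_0$. Indeed, for $u\ge0$ we have $0\le u-\delta_n\psi_1(u)\le u-\delta_n\psi_0(u)$, and the last expression increases in $u$. Also, $|a+\sqrt{\delta_n}\,\xi|$ is stochastically increasing in $|a|$. The claim follows from \eqref{eq:U} by downward induction on $n$.

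We may therefore take the expectation of the minimum under the $\psi_0$ chain. By Lemma~\ref{lem:close}, symmetry and \eqref{eq:tilt}, it is at most $C\varphi(B)$. Hence
\[
\E J_n(U_n)\le C\delta_npBe^{-B^2/33}e^{-t_n/2}.
\]
As before, this implies $H\to0$ in probability. Integrating \eqref{eq:cross} against $2\ell^2t\,dt$ and using \eqref{eq:sum} gives
\[
\E(Y_m)_+^2\le\E(Y_N)_+^2+Cp\ell^2Be^{-B^2/33}=\E(Y_N)_+^2+o(\Lambda).
\]
Finally, \eqref{eq:Lambda} and \eqref{eq:grid} show that
\[
2\,\E(Y_N)_+^2=(1+w_N)v_N\,\E\Big(|\xi|-\frac{Bk_N}{\sqrt{1+w_N}}\Big)_+^2=(1+o(1))\Lambda .
\]
Part (b) follows from \eqref{eq:HY} and $\E H^2=2\,\E H_+^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
On an extended space, write $U_n^\circ=\mathcal O(s_n)$, where $\mathcal O$ is a stationary Ornstein--Uhlenbeck process with covariance $e^{-|s-s'|/2}$. Let $\mathcal G$ be the event that, on $[0,2T]$,
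\begin{itemize}
\item[(i)] $|\mathcal O|\le B+1$;
\item[(ii)] any two times at which $|\mathcal O|\ge B-1/B$ are at most $B^{-3/2}$ apart.
\end{itemize}

Cover $[0,2T]$ by at most $CT^4$ grid intervals of length $T^{-3}$. For fixed $s$,
\[
\mathcal O(s+r)=e^{-r/2}\big(\mathcal O(s)+\mathcal B(e^r-1)\big),\qquad r\ge0,
\]
for a Brownian motion $\mathcal B$. By the reflection principle, the probability that $\mathcal O$ moves more than $1/B$ from its left endpoint value on some grid interval is at most $CT^4e^{-T^2/C}$. Suppose that this does not happen.

If (i) fails, some grid value satisfies $|\mathcal O|\ge B+1-1/B$. This has probability at most $CT^4e^{-B^2/2-B}$. If (ii) fails, there are grid points $s,s'$ at least $B^{-3/2}/2$ apart with $|\mathcal O(s)\pm\mathcal O(s')|\ge2B-4/B$ for one choice of sign. Each such Gaussian variable has variance at most $4(1-B^{-3/2}/16)$. This case therefore has probability at most $CT^8e^{-B^2/2-\sqrt B/32}$. Since $T$ is of order $B^2$, all three probabilities are $o(\varphi(B))$.

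Now let $a_n=|U_n-U_n^\circ|$. By \eqref{eq:U}, $a_N=0$ and
\[
a_{n-1}\le a_n+2\delta_n(|U_n|-B)_+ .
\]
Work on $\mathcal G$. As long as $a_n\le1/B$, the last term is at most $4\delta_n$ by (i), and it vanishes unless $|U_n^\circ|\ge B-1/B$. By (ii), the $\delta_n$ of such steps sum to at most $B^{-3/2}+2T^{-6}\le2B^{-3/2}$. Since $8B^{-3/2}\le1/B$ for large $B$, downward induction gives $a_n\le8B^{-3/2}$ for all $n\ge m$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dec}}\label{sec:dec}

We first bound $\tilde R-H$ along every path, including those that escape. We then couple $\tilde R$ with a true return.

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
\emph{Step 1: a pathwise bound.} Let $d_n(z)=\E[R\mid R+\sqrt{v_n}\,\epsilon=z]$, which lies in $[-\rho,\rho]^D$. Then $\eps^*(\tilde R^{(n)},n)=(Z_n-d_n(Z_n))/\sqrt{v_n}$. Subtract \eqref{eq:h} from \eqref{eq:Z}. Because $\psi$ is nondecreasing and 2-Lipschitz, each coordinate satisfies
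\[
Z_{n-1,i}-h_{n-1,i}=(1-\theta)(Z_{n,i}-h_{n,i})+\theta\,d_{n,i}(Z_n)
\]
for some random $\theta\in[0,2\delta_n]$. For $n>m$ this is a convex combination. Initially, $\|Z_N-h_N\|_\infty\le e^{-T/2}\|\tilde R^{(N)}\|_\infty$. The last $m$ steps change each coordinate of the difference by at most $2BK_m\le1$. Therefore
\begin{equation}\label{eq:path}
\|\tilde R-H\|_\infty\le\rho+1+e^{-T/2}\|\tilde R^{(N)}\|_\infty .
\end{equation}

\emph{Step 2: comparison with the forward chain.} Let $X_0=R\sim P$, and let the increments $X_n-X_{n-1}\sim\mathcal N(0,(v_n-v_{n-1})I_D)$ be independent of each other and of $R$. Given $X_n=z$,
\[
X_{n-1}\overset{d}{=}(1-\delta_n)z+\delta_nR'+\sqrt{\delta_nv_{n-1}}\,\xi_n ,
\]
where $R'$ has the posterior law of $R$ and is independent of $\xi_n$. The sampler's kernel is Gaussian with covariance $\delta_nv_{n-1}I_D$. Its mean differs from the mean of this kernel by $\delta_n\sqrt{v_n}\,(\eps^*-\psi(\eps^*))$. The relative entropy of the true kernel with respect to the sampler's is thus the sum of two terms.

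The first term is the relative entropy with respect to the Gaussian kernel with the correct mean and the same covariance $\delta_nv_{n-1}I_D$. It is at most the corresponding $\chi^2$ divergence, which by Gaussian integration equals
\[
\E\exp\Big(\frac{\delta_n}{v_{n-1}}\big(R'-d_n(z)\big)^\top\big(R''-d_n(z)\big)\Big)-1 .
\]
Here $R''$ is an independent copy of $R'$. The inner product has mean zero and is bounded by $4D\rho^2$, and $\delta_n/v_{n-1}\le2T^{-4}$ for $n>m$. Using $e^y\le1+y+y^2$ for $|y|\le1$, the first term is at most $C(\delta_n/v_{n-1})^2\le C\delta_nT^{-2}$.

The second term is $\delta_n\|\eps^*-\psi(\eps^*)\|_2^2/(2(1-\delta_n))$. For both choices of $\psi$ we have $|u-\psi(u)|\le(|u|-B/2)_+$. By \eqref{eq:jensen}, the expectation of this term under the law of $X_n$ is at most $D\delta_ne^{-B^2/8}$.

By convexity, the relative entropy of $X_N$ with respect to $Z_N$ is at most $Ce^{-T}$. The chain rule, the data processing inequality and \eqref{eq:grid} now give
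\[
\mathrm{KL}\big(\mathrm{Law}(X_m)\,\|\,\mathrm{Law}(Z_m)\big)\le C\big(e^{-T}+T^{-1}+Te^{-B^2/8}\big)\to0 .
\]

\emph{Step 3: conclusion.} By Pinsker's inequality and maximal coupling, we can extend the space to carry $(R,X_m)$ with $\PP(X_m\ne Z_m)\to0$. Both $X_m-R$ and $S_m$ are centered Gaussian with covariance at most $v_mI_D\to0$, and $\|Z_0-Z_m\|_\infty\le BK_m+\|S_m\|_\infty$. Hence $\tilde R-R\to0$ in probability. By Lemma~\ref{lem:tail}, $\mathcal E=\tilde R-R-H\to0$ in probability as well. By \eqref{eq:path}, $\mathcal E$ is bounded in $L^q$ for every $q$, so it tends to zero in every $L^q$.
\end{proof}

\end{document}
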